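# Difference-in-Differences with Sample Selection in Long Panels: Sharp Bounds and an Entropy Criterion for Point Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming bounds for difference-in-differences (DiD) with endogenous sample selection are sharp with one post-treatment period, and have been extended to longer panels one period at a time. We derive the sharp identified set for the whole path of effects on always-observed units, with and without monotone selection. Under monotone absorbing attrition, the bounds at each horizon have a closed form that can be strictly tighter than the two-period bounds. Our main result concerns long panels whose idiosyncratic variation is transitory. Without monotonicity, the identified set shrinks to a point in mean square if and only if the entropy per period of the observed selection paths tends to zero. A conditional entropy criterion covers other restrictions on selection. Under absorbing attrition, with $K$ baseline waves and $T$ later waves, the diameter is $O(K^{-1/2}+T^{-1/2})$ however selection depends on the shocks, whereas the period-by-period bounds do not shrink. Under monotone absorbing attrition, the sharp bounds on weighted average effects can be estimated at the parametric rate uniformly in $T$.

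## 1 Introduction

Event studies follow units for many periods, and the units that stop reporting are rarely a random subset. Rathnayake, Negi, Bartalotti and Zhao (2024), henceforth RNBZ, address this problem for two periods. Their Theorems 1 and 2 give sharp bounds, without and with monotone selection, on the average treatment effect on the treated (ATT) for units that would be observed in either treatment state. For longer panels, their Appendix C applies these bounds to each post-treatment period separately and leaves a full analysis open. Separate trimming lets the least favorable group of units be chosen afresh in every period. Actual selection paths are persistent, and we show that this makes a large difference.

Our first contribution is the sharp identified set for the vector of effects over any number of periods (Theorem 1). Both RNBZ theorems are the case $T=1$. Under monotonicity and absorbing attrition we solve for the bounds at each horizon in closed form, and give a necessary and sufficient condition for the RNBZ bounds to remain sharp (Theorem 2).

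The second and main contribution determines the size of this set. Transitory shocks widen every two-period interval. We show that their effect on the joint set is governed by the entropy of selection and by the number of observation spells (Theorem 3), and we prove a converse (Theorem 4). Together these give an if-and-only-if criterion for point identification in long panels (Theorem 5). The criterion depends only on the observed selection probabilities. Absorbing attrition always satisfies it.

The third contribution shows that the gain survives estimation. Under monotone absorbing attrition, a linear program estimates the sharp bounds on a weighted average effect with error $O(n^{-1/2})$, with a constant free of $T$ (Theorem 6).

The paper belongs to the literature on principal stratification (Frangakis and Rubin, 2002) and trimming bounds (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Lee, 2009). Shin (2024) obtained two-period DiD bounds independently of RNBZ, and Viviens (2026) treats changes-in-changes. Semenova (2025) and Semenova, Khandamiryan and Korobka (2026) sharpen the bounds with covariates. Barnatchez et al. (2026) study time-indexed survivor strata under truncation by death.

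Two strands are closest. Kurisu, Okamoto and Otsu (2026) obtain sharp sets for vector outcomes whose coordinates share one selection indicator. Here each coordinate has its own stratum, and the strata are linked over time. Yang and Small (2016) and Yang and Ding (2018) introduced the idea that survival after the measurement date tightens bounds. They consider one measurement date in a randomized trial and use assumptions ranking the strata. Theorem 2 uses their idea without ranking assumptions. To our knowledge, none of these papers contains the long-panel results.

Several tools are borrowed. The duality in Theorem 1 is of the kind used by Beresteanu, Molchanov and Molinari (2011) and Ji, Lei and Spector (2023). Controlling selection bias by entropy goes back to Russo and Zou (2016), and our martingale version uses the Pinsker argument found in Neyman (2013). The spell inequality extends the $\sqrt2$ drawdown bound of Dubins, Gilat and Meilijson (2009), using the reflection device from the theory of truncated variation (Łochowski and Miłoś, 2013). Theorem 5 is analogous to the disjointness of zero-entropy and independent processes (Furstenberg, 1967).

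Section 2 sets out the model, and Section 3 shows what separate trimming misses. Sections 4 and 5 contain the identification results. Section 6 treats estimation, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model Framework

There is a baseline period $0$, followed by post-treatment periods $1,\dots,T$. The baseline outcome $Y_0$ is a single wave or an average of $K$ waves. All statements are conditional on its being observed. Let $D\in\{0,1\}$ indicate treatment, and write $P_d$ and $E_d$ for probability and expectation given $D=d$.

Each unit has potential outcomes $Y_t^*(d)$ and potential selection paths $S(d)\in\{0,1\}^T$. All outcomes are integrable. We observe $D$ and $W=(S,Y_0,\dots,Y_T)$, where $S=S(D)$ and $Y_t=S_tY_t^*(D)$. Put

$$Z_t=S_t(Y_t-Y_0),\qquad O_t=S_t(0)S_t(1).$$

The event $O_t=1$ is RNBZ's always-observed (OOO) group for period $t$. The target is $\tau=(\tau_1,\dots,\tau_T)$, where

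$$\tau_t=E_1[Y_t^*(1)-Y_t^*(0)\mid O_t=1].$$

**Assumption 1 (No anticipation).** Treatment affects neither the baseline outcome nor baseline selection.

**Assumption 2 (Parallel trends for OOO).** For each $t$, $E_d[Y_t^*(0)-Y_0\mid O_t=1]$ does not depend on $d$.

**Assumption 3 (Ignorability in potential selection).** Each of the paths $S(0)$ and $S(1)$ is independent of $D$.

**Assumption 4 (Admissible paths).** $(S(0),S(1))$ lies in a known set $\mathcal R$.

In the leading cases both paths lie in a set $\mathcal S$, which contains either all binary paths or only the nonincreasing ones (*absorbing attrition*). *Without monotonicity* means $\mathcal R=\mathcal S\times\mathcal S$. *Monotonicity* adds $S_t(0)\le S_t(1)$ for all $t$.

Under absorbing attrition, Assumption 3 is equivalent to RNBZ's period-by-period ignorability, because survival probabilities determine the law of a path. With intermittent selection it is stronger.

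Let $\nu_d$ be the law of $S$ in arm $d$. Write $q_{dt}=P_d(S_t=1)$ and $\bar m_{dt}=E_d[Z_t\mid S_t=1]$. Let $\Gamma$ be the set of laws on $\mathcal R$ with marginals $\nu_0$ and $\nu_1$.

**Assumption 5 (Positive shares).** $\Gamma$ is nonempty, and $p=\min_t\min_{\gamma\in\Gamma}\gamma(O_t=1)>0$.

Without monotonicity $p=\min_t(q_{0t}+q_{1t}-1)$. With monotonicity $p=\min_tq_{0t}$.

Assumptions 1–5 are maintained throughout. The identified set $\Theta$ consists of the values of $\tau$ in all models that satisfy them and generate the observed distribution.

## 3 What do period-by-period bounds miss?

RNBZ retain a fraction $x_{dt}$ of the period-$t$ respondents in arm $d$. Without monotonicity, $x_{dt}=(q_{0t}+q_{1t}-1)/q_{dt}$. With it, $x_{1t}=q_{0t}/q_{1t}$ and $x_{0t}=1$. Their upper bound on $\tau_t$ is the mean of the highest retained values of $Z_t$ among the treated, minus the mean of the lowest retained values among controls. The lower bound reverses the tails. We call these the *two-period bounds*. Both examples below impose monotonicity.

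**Example 1 (Later attrition is informative).** Let $T=2$, with absorbing attrition. All treated units respond in period 1, with $Z_1$ uniform on $[-1,1]$, and those with $Z_1>0$ respond again. Half of the controls respond in both periods and half in neither, and their changes are zero.

The two-period bounds on $\tau_1$ are $[-\frac12,\frac12]$. However, $q_{02}=q_{12}$ forces $O_2=S_2$ among the treated, and $q_{01}=q_{02}$ forces $O_1=O_2$. Hence $\tau_1=\frac12$ is point identified. The naive DiD equals $0$ and is ruled out, which cannot happen with two periods (RNBZ, Remark 2).

**Example 2 (Worst cases cannot all occur together).** Treated units always respond and have $Z\sim N(\mu,I_T)$. Split the horizon into $b$ equal blocks. Each control responds throughout a block or not at all, according to independent fair coins, and control changes are zero.

The two-period bounds form a cube centered at $\mu$ with half-width $\sqrt{2/\pi}$. Within a block, however, the always-observed form a single event of probability $\frac12$. Conditioning on it moves the block's mean by at most $\sqrt{2/\pi}$ in any direction. A half-space attains this shift, randomization gives all smaller shifts, and the blocks can be treated independently.

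By Lemma 1 below, $\Theta-\mu$ is therefore a product of $b$ Euclidean balls of radius $\sqrt{2/\pi}$. The sharp bounds on $T^{-1}\sum_t\tau_t$ are narrower than the averaged two-period bounds by the factor $\sqrt{b/T}$.

## 4 Identification of the ATT Path for OOO

A *completion* of arm $d$ is a joint law of $W$ and $(S(0),S(1))$ in which $W$ has its observed law, $S(d)=S$, and the pair of paths has a law in $\Gamma$. Let $M_d$ be the set of vectors $(E_d[Z_t\mid O_t=1])_{t\le T}$ generated by completions.

**Lemma 1.** $\Theta=\{m_1-m_0:m_1\in M_1,\ m_0\in M_0\}$.

The proof is in Appendix A.1.

### 4.1 Identification with and without Monotonicity

Let $\mathcal R_d(s)$ be the set of counterfactual paths that $\mathcal R$ allows when $S(d)=s$.

**Theorem 1 (Sharp set for the path).**

(a) $m\in M_d$ if and only if, for all $\ell\in\mathbb R^T$ and all $\phi:\{0,1\}^T\to\mathbb R$,

$$E_d\max_{u\in\mathcal R_d(S)}\Big\{\sum_t\ell_tu_tS_t(Z_t-m_t)-\phi(u)\Big\}+E_{1-d}\,\phi(S)\ge0.\tag{1}$$

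(b) Under monotonicity, $M_0=\{\bar m_0\}$ and $\Theta$ is compact and convex. Its support function $V(\ell)=\max_{\tau\in\Theta}\ell'\tau$ is

$$V(\ell)=\inf_\phi\Big[E_1\max_{u\in\mathcal R_1(S)}\Big\{\sum_t\frac{\ell_tu_tZ_t}{q_{0t}}-\phi(u)\Big\}+E_0\phi(S)\Big]-\ell'\bar m_0.\tag{2}$$

(c) Without monotonicity, the projection of $\Theta$ on each coordinate is the two-period interval.

The proof is in Appendix A.2. By part (c), the gains without monotonicity concern only the joint behavior of the effects. Under monotonicity the control arm contributes $\bar m_0$ whatever the law of its counterfactual path. As in RNBZ, the part of Assumption 3 concerning $S(1)$ can then be dropped.

### 4.2 Identification under Monotonicity and Absorbing Attrition

Let $\delta_s=q_{1s}-q_{0s}\ge0$ be the retention gap. Set $S_{T+1}=0$ and $\delta_{T+1}=0$. Define the distribution functions

$$F_t^U(z)=\frac1{q_{0t}}\max_{t\le s\le T+1}\{P_1(S_s=1,Z_t\le z)-\delta_s\},$$

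$$F_t^L(z)=1-\frac1{q_{0t}}\max_{t\le s\le T+1}\{P_1(S_s=1,Z_t>z)-\delta_s\}.$$

**Theorem 2 (Sharp bounds at each horizon).** Under monotonicity and absorbing attrition:

(a) The identified set for $\tau_t$ is

$$\Big[\int z\,dF_t^L-\bar m_{0t},\ \int z\,dF_t^U-\bar m_{0t}\Big].$$

(b) Suppose $Z_t$ is continuously distributed among treated respondents. Choose $z_-$ and $z_+$, possibly infinite, with

$$P_1(S_t=1,Z_t\le z_-)=P_1(S_t=1,Z_t>z_+)=\delta_t.$$

The two-period upper bound is sharp if and only if $P_1(S_s=1,Z_t\le z_-)\le\delta_s$ for all $s>t$. The two-period lower bound is sharp if and only if $P_1(S_s=1,Z_t>z_+)\le\delta_s$ for all $s>t$.

The proof is in Appendix A.3. The two-period bounds keep only the terms $s=t$ and $s=T+1$ in the maxima.

For a simple case, suppose later exit is independent of $Z_t$ among treated respondents. The conditions in (b) then read $\delta_t/q_{1t}\le\delta_s/q_{1s}$. Both bounds improve strictly as soon as the trimmed fraction is smaller at some later date.

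**Remark 1 (Staggered adoption).** Suppose the assumptions hold between each cohort $g$ and the never-treated, with $\mathcal R_g$ forcing the two paths to agree before $g$ and Assumption 2 imposed for $t\ge g$. The identified set for all group-time effects is then the product over $g$ of the cohort sets, projected on $t\ge g$.

To see this, draw the completions of the never-treated arm independently across $g$, given $W$. Draw each cohort's paths for other adoption dates from their conditional laws given its untreated path. Then fill in the missing outcomes cohort by cohort, as in Appendix A.1.

## 5 Identification in Long Panels

We measure diameters and the Hausdorff distance, denoted $\operatorname{dist}$, in the norm

$$\|x\|_T=\Big(T^{-1}\sum_tx_t^2\Big)^{1/2}.$$

The sharp bounds on $T^{-1}\sum_t\tau_t$ have length at most $\operatorname{diam}\Theta$.

Let $H$ denote Shannon entropy in nats. Let $N(o)$ be the number of spells, or maximal runs of ones, in a path $o$. Define

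$$\bar H=\max_{\gamma\in\Gamma}H_\gamma(O),\qquad H^*=\max_{\gamma\in\Gamma,\,d}H_\gamma(O\mid S(d)),\qquad \bar N=\max_{\gamma\in\Gamma}E_\gamma N(O).$$

All three are determined by $\mathcal R$ and the observed selection probabilities. They satisfy

$$H^*\le\bar H\le H(\nu_0)+H(\nu_1),\qquad \bar N\le E_0N(S)+E_1N(S).$$

Under absorbing attrition, $\bar N\le1$.

The conditions on outcomes in this section are not used to construct $\Theta$. They describe distributions for which $\Theta$ turns out to be small or large.

### 5.1 When Transitory Shocks Drop Out

Call $\epsilon=(\epsilon_t)$ *$\sigma$-transitory* if it is the $L^2$ sum of countably many martingale difference sequences $\eta^j$, each for some filtration $(\mathcal F_t^j)_{t=0}^T$, with

$$\sum_j\max_t\|\eta_t^j\|_2\le\sigma.$$

For example, $\epsilon_t=\sum_j\psi_jw_{t-j}$ qualifies with $\sigma=\sum_j|\psi_j|$ when $w$ is a unit-variance martingale difference sequence. This covers stationary ARMA shocks. The definition leaves the dependence between shocks and selection unrestricted. If in addition $S$ is measurable with respect to every $\mathcal F_0^j$, we call $\epsilon$ *transitory given $S$*.

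**Lemma 2.** Let $\eta$ be a martingale difference sequence for $(\mathcal F_t)_{t=0}^T$ with $E\eta_t^2\le v^2$. For every random $O\in\{0,1\}^T$, adapted or not,

$$\sum_t(E[\eta_tO_t])^2\le v^2\min\{\tfrac12H(O\mid\mathcal F_0),\ 2EN(O)\}.$$

The proof is in Appendix A.4.

**Theorem 3 (Upper bound).** Suppose $Z_t=S_t(\xi_t+\epsilon_t)$, where $\xi$ is any integrable vector and $\epsilon$ is $\sigma$-transitory in each arm. Let $\Theta^\xi$ be the set obtained when $S_t\xi_t$ replaces $Z_t$. Then

$$\operatorname{dist}(\Theta,\Theta^\xi)\le\frac\sigma p\sqrt{\frac{\min\{2\bar H,8\bar N\}}T}.\tag{3}$$

With $\omega^2=\max_dT^{-1}\sum_t\operatorname{Var}_d(\xi_t)$,

$$\operatorname{diam}\Theta\le\frac{4\omega}{\sqrt p}+\frac{2\sigma}p\sqrt{\frac{\min\{2\bar H,8\bar N\}}T}.\tag{4}$$

If $\epsilon$ is transitory given $S$, then $H^*$ can replace $\bar H$ in both bounds.

The proof is in Appendix A.5. The vector $\xi$ carries the baseline shock and any persistent heterogeneity in effects or trends. Inequality (3) says that, when selection is persistent, the identified set is close to the one we would obtain if the transitory shocks were removed from the data.

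For a leading case, let $Y_t^*(D)=\alpha+\mu_{Dt}+\epsilon_t$ in the baseline-observed population. Here $\alpha$ is a unit effect, and the shocks are $\sigma$-transitory over all $K+T$ waves. If $Y_0$ averages the $K$ baseline waves, then $\omega\le\sigma/\sqrt K$.

### 5.2 When They Do Not

Say that outcomes have *residual dispersion* $\rho$ if, for every arm, period and $a\in\mathbb R$,

$$E_d\big[\,|Z_t-a|\ \big|\ S,Y_0,\dots,Y_{t-1}\big]\ge\rho\quad\text{a.s. on }\{S_t=1\}.$$

This holds with some $\rho>0$ whenever outcomes contain nondegenerate i.i.d. measurement error that is independent of everything else. Let $h(x)=-x\log x-(1-x)\log(1-x)$, and let $h^{-1}$ be its inverse with values in $[0,\frac12]$.

**Theorem 4 (Lower bound).** Under residual dispersion $\rho$,

$$\operatorname{diam}\Theta\ge2\rho\,h^{-1}(H^*/T).\tag{5}$$

Moreover, the two-period interval for $\tau_t$ has length at least $2\rho(1-x_{1t})$.

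The proof is in Appendix A.6. Both (4) and (5) can be attained up to constants.

- In Example 2, $\bar H=b\log2$ and $\bar N=(b+1)/4$, while $\operatorname{diam}\Theta=\sqrt{8b/(\pi T)}$. This is within a factor of three of (4) for every $b$.
- For (5), impose monotonicity and let changes be i.i.d. uniform on $[-1,1]$. Let treated units always respond, and let controls be missing independently in each period with probability $e\le\frac12$. Then (5) gives $\operatorname{diam}\Theta\ge e$, and the two-period bounds give $\operatorname{diam}\Theta\le2e$.

### 5.3 The Entropy Criterion

**Theorem 5 (Point identification in long panels).** Consider a sequence of designs with $T\to\infty$ that satisfy the conditions of Theorems 3 and 4. Suppose $p$ and $\rho$ are bounded away from zero, $\sigma$ is bounded, and $\omega\to0$.

(a) Without monotonicity,

$$\operatorname{diam}\Theta\to0\quad\Longleftrightarrow\quad \frac{H(\nu_0)+H(\nu_1)}T\to0.$$

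(b) For any $\mathcal R$, including monotonicity, $H^*=o(T)$ is necessary for $\operatorname{diam}\Theta\to0$, and $\bar H=o(T)$ is sufficient. If the shocks are transitory given $S$, then $H^*=o(T)$ is necessary and sufficient.

(c) Under absorbing attrition, with or without monotonicity,

$$\operatorname{diam}\Theta\le\frac{4\omega}{\sqrt p}+\frac{6\sigma}{p\sqrt T}.$$

The proof is in Appendix A.7. Parts (a) and (c) allow selection to depend arbitrarily on past, present and future shocks.

In the leading case of Section 5.1, part (c) gives the rate $K^{-1/2}+T^{-1/2}$. By Theorem 4, the box of two-period bounds has diameter at least $2\rho$ times the average trimmed fraction among the treated. Unless that fraction vanishes, the ratio of the sharp diameter to the box's diameter tends to zero.

In contrast, a fixed Markov selection process with positive entropy rate prevents point identification in case (a). If it switches state with probability at most $\kappa$ per period, (4) still bounds the limiting diameter by $O(\sqrt\kappa)$.

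Under monotonicity, $\bar H=H(\nu_0)$ and $H^*\ge H(\nu_0)-H(\nu_1)$. The two conditions in (b) therefore also coincide when $H(\nu_1)=o(T)$.

**Remark 2 (Dispensing with ignorability).** Part (c) uses Assumption 3 only to bound the always-observed shares. Suppose instead that attrition is absorbing and that these shares are assumed to be at least $p$ in each arm. Define completions using this restriction. The proofs of Lemma 1 and of the spell bound in Theorem 3 are unchanged, so (c) holds with neither ignorability nor monotonicity.

## 6 Estimation

Assume monotonicity and absorbing attrition. Let $|Z_t|\le B$ and $q_{0T}\ge p_0>0$ for known constants $B$ and $p_0$, and let $\sum_t|\ell_t|\le1$. Write $L=\sum_tS_t$ for the last period observed, and define

$$A=\frac B{p_0},\qquad A_r=A\sum_{t\le r}|\ell_t|,\qquad C_r=A_r-\sum_{t\le r}\frac{\ell_tZ_t}{q_{0t}}.$$

Let $\Phi$ be the set of nondecreasing functions $g:\{0,\dots,T\}\to[0,2A]$.

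**Theorem 6 (Estimation uniformly in $T$).** The sharp upper bound on $\ell'\tau$ is

$$V(\ell)=\min_{g\in\Phi}\Big\{E_1\max_{0\le r\le L}[g(r)-C_r]+E_0[A_L-g(L)]\Big\}-\sum_t\frac{\ell_tE_0Z_t}{q_{0t}}.\tag{6}$$

Take i.i.d. samples of at least $n$ units from each arm. Obtain $\widehat V(\ell)$ from (6) by replacing expectations with sample means and $q_{0t}$ with $\max\{\hat q_{0t},p_0\}$. Then, for a universal constant $c$,

$$E|\widehat V(\ell)-V(\ell)|\le\frac{cB}{p_0^2\sqrt n}.$$

The proof is in Appendix A.8. The sharp lower bound is $-V(-\ell)$. The sample problem is a linear program, and no continuity of outcomes or strictly positive retention gap is needed.

## 7 Conclusion

The two-period bounds of RNBZ are the first case of a sharp characterization that holds for any number of periods. In longer panels, later attrition can tighten the bounds on earlier effects. Persistent selection also removes transitory shocks from the identified set, and the entropy of selection determines whether the set shrinks to a point.

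Point identification needs $\omega\to0$. With a short baseline or persistent effect heterogeneity, (3) describes what remains. Two questions are left open. One is the gap between the conditions in Theorem 5(b) when treated selection has positive entropy rate and depends on the shocks. The other is the limit distribution of $\widehat V(\ell)$.

## Appendix A: Proofs of Results

### A.1 Proof of Lemma 1

By Assumptions 3 and 4, any admissible model gives a completion of each arm. By Assumptions 1 and 2,

$$\tau_t=E_1[Z_t\mid O_t=1]-E_0[Z_t\mid O_t=1].$$

Conversely, take completions generating $m_1$ and $m_0$. In both arms, set $Y_t^*(D)=Y_t$ if $S_t=1$ and $Y_t^*(D)=Y_0$ otherwise. For treated units set $Y_t^*(0)=Y_0+m_{0t}$. For controls set $Y_t^*(1)=Y_t^*(0)$. This model reproduces the data, satisfies all the assumptions, and has $\tau=m_1-m_0$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal K$ be the set of probability vectors $k=(k_u(W))_u$ supported on $\mathcal R_d(S)$. It is convex and weak-* compact in $L^\infty(P_d)^{2^T}$. Completions correspond to those $k$ with $E_dk_u=\nu_{1-d}(u)$ for all $u$.

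(a) The map

$$k\mapsto\Big(\big(E_d\textstyle\sum_uk_uu_tS_t(Z_t-m_t)\big)_t,\ \big(\nu_{1-d}(u)-E_dk_u\big)_u\Big)$$

is affine and weak-* continuous, so its image is compact and convex. Since $p>0$, we have $m\in M_d$ exactly when this image contains zero. That holds exactly when its support function is nonnegative in every direction $(\ell,\phi)$. Maximizing over $k$ pointwise in $W$ shows that the support function is the left side of (1).

(b) Here $O=S(0)$. Thus $M_0=\{\bar m_0\}$, and the always-observed share in period $t$ is $q_{0t}$. The set $M_1$ is a continuous linear image of the compact convex set of completions. Moreover,

$$\max_{m\in M_1}\ell'm=\max_{k\in\mathcal K}\inf_\phi\Big\{E_1\sum_uk_u\Big(\sum_t\frac{\ell_tu_tZ_t}{q_{0t}}-\phi(u)\Big)+E_0\phi(S)\Big\}.$$

The objective is affine and continuous in each argument, and $\mathcal K$ is compact and convex. The minimax theorem lets us exchange the maximum and the infimum, which gives (2).

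(c) Any joint law of $W$ and $S_t(1-d)$ with the right marginals extends to a completion: draw the remaining coordinates from $\nu_{1-d}$, conditionally on coordinate $t$. The projection is therefore the identified set of the two-period problem, which is the interval in RNBZ's Theorem 1, with atoms at a trimming threshold split at random. ∎

### A.3 Proof of Theorem 2

(a) In any completion of the treated arm, $O_t\ge O_s$ for $s\ge t$, and $P_1(S_s=1,O_s=0)=\delta_s$. Therefore

$$P_1(O_t=1,Z_t\le z)\ge P_1(S_s=1,Z_t\le z)-\delta_s\qquad(t\le s\le T+1).$$

So the distribution function of $Z_t$ given $O_t=1$ is at least $F_t^U$. This proves that the upper bound is valid.

To attain it, set $\mathcal A_{T+1}=\emptyset$ and $q_{0,T+1}=0$. For $s=T,\dots,1$, form $\mathcal A_s$ by adding to $\mathcal A_{s+1}$ a subset of $\{S_s=1\}\setminus\mathcal A_{s+1}$ of probability $q_{0s}-q_{0,s+1}$. Take the units with the largest $Z_t$, breaking ties at random. Enough mass is available because $q_{1s}\ge q_{0s}$. Setting $S_s(0)=1_{\mathcal A_s}$ defines a completion.

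Fix $z$ and let $G_s=P_1(\mathcal A_s,Z_t\le z)$. At step $s$ there are two possibilities.

- Almost no unit with $Z_t\le z$ is added. Then $G_s=G_{s+1}$.
- Almost every unit left in $\{S_s=1\}\setminus\mathcal A_s$ has $Z_t\le z$. Then $G_s=P_1(S_s=1,Z_t\le z)-\delta_s$.

Backward induction gives $G_t\le q_{0t}F_t^U(z)$. Hence equality holds for every $z$, and the upper bound is attained. The lower bound is symmetric. Convexity of $\Theta$ gives the whole interval.

(b) The two-period upper bound is the mean of

$$F(z)=P_1(S_t=1,\ z_-<Z_t\le z)/q_{0t},$$

minus $\bar m_{0t}$. Since $F\le F_t^U$, the two bounds agree exactly when $F=F_t^U$. If they agree, evaluating at $z_-$ gives the stated inequalities. Conversely, those inequalities imply, for all $z$ and $s\ge t$,

$$P_1(S_s=1,Z_t\le z)-\delta_s\le P_1(S_s=1,\ z_-<Z_t\le z)\le q_{0t}F(z).$$

Thus $F_t^U\le F$. The lower bound is symmetric. ∎

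### A.4 Proof of Lemma 2

*Entropy bound.* Let $\lambda_t$ be the conditional law of $O$ given $\mathcal F_t$. The martingale difference property gives

$$E[\eta_tO_t]=E\big[\eta_t\{\lambda_t(o_t=1)-\lambda_{t-1}(o_t=1)\}\big].$$

By the Cauchy–Schwarz and Pinsker inequalities,

$$(E[\eta_tO_t])^2\le\frac{v^2}2E\,\mathrm{KL}(\lambda_t\|\lambda_{t-1})=\frac{v^2}2\{H(O\mid\mathcal F_{t-1})-H(O\mid\mathcal F_t)\}.$$

The equality uses $E[\lambda_t\mid\mathcal F_{t-1}]=\lambda_{t-1}$. Summing over $t$ gives the bound.

*Spell bound.* Fix $a>0$ and a Euclidean unit vector $\ell$. Put $y_t=\ell_t\eta_t$, so that $\sum_tEy_t^2\le v^2$. Set $X_0=0$, let $X_t$ be the projection of $X_{t-1}+y_t$ onto $[0,a]$, and let $\Lambda_t=(X_{t-1}+y_t-a)_+$. Then

$$y_t\le X_t-X_{t-1}+\Lambda_t,\qquad (X_{t-1}+y_t)^2\ge X_t^2+2a\Lambda_t.$$

Sum the first inequality over each spell of $O$. The increments of $X$ telescope to at most $a$ per spell, so

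$$\sum_ty_tO_t\le aN(O)+\sum_t\Lambda_t.$$

Now take expectations in the second inequality. Using $E[X_{t-1}y_t]=0$ and summing over $t$ gives $2a\sum_tE\Lambda_t\le v^2$. Hence

$$\sum_t\ell_tE[\eta_tO_t]\le aEN(O)+\frac{v^2}{2a}.$$

The infimum of the right side over $a$ is $v\sqrt{2EN(O)}$. Maximizing over $\ell$ finishes the proof. ∎

### A.5 Proof of Theorem 3

Take a completion of arm $d$, for either the original data or the data with $S_t\xi_t$ in place of $Z_t$. Realize it on the space carrying $W$, $\xi$, $\epsilon$ and the filtrations, using an independent randomizer. The resulting counterfactual path defines a completion for both sets of data. The two mean vectors differ by $(E_d[\epsilon_t\mid O_t=1])_t$.

Apply Lemma 2 to each $\eta^j$, and then use the triangle inequality and $P_d(O_t=1)\ge p$. This gives

$$\big\|(E_d[\epsilon_t\mid O_t=1])_t\big\|_T\le\frac\sigma p\sqrt{\frac{\min\{\bar H/2,\,2\bar N\}}T}.$$

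If $S$ is $\mathcal F_0^j$-measurable, then $H(O\mid\mathcal F_0^j)\le H(O\mid S)\le H^*$, so $H^*$ can replace $\bar H$. Adding the bounds for the two arms proves (3).

By Cauchy–Schwarz,

$$|E_d[\xi_t\mid O_t=1]-E_d\xi_t|\le\sqrt{\operatorname{Var}_d(\xi_t)/p}.$$

Thus $\Theta^\xi$ lies within $2\omega/\sqrt p$ of the point $E_1\xi-E_0\xi$. Together with (3), this proves (4). ∎

### A.6 Proof of Theorem 4

Choose $\gamma$ and $d$ attaining $H^*$. Define

$$r_t=\gamma(O_t=1\mid S(d),O_1,\dots,O_{t-1}),\qquad e_t=E_\gamma\min\{r_t,1-r_t\},\qquad \bar e=T^{-1}\sum_te_t.$$

The chain rule and concavity of $h$ give

$$H^*=\sum_tE_\gamma h(\min\{r_t,1-r_t\})\le Th(\bar e).$$

It therefore suffices to show $\operatorname{diam}M_d\ge2\rho\bar e$.

*A family of completions.* Work in arm $d$, with independent uniforms $U_t,U_t'$ that are independent of $W$. Let $\mathcal G_t$ be generated by $S$, $Y_0,\dots,Y_t$ and the uniforms up to time $t$.

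Set $\chi_t=1$ when $Z_t$ exceeds its conditional median given $\mathcal G_{t-1}$, and $\chi_t=-1$ when it falls below. Break ties with $U_t'$ so that $E[\chi_t\mid\mathcal G_{t-1}]=0$. Then $E[Z_t\chi_t\mid\mathcal G_{t-1}]$ is the conditional mean absolute deviation from the median. It is at least $\rho$ on $\{S_t=1\}$.

For a fixed sign vector $\zeta\in\{-1,1\}^T$, define recursively

$$O_t^\zeta=1\big\{U_t\le r_t^\zeta+\zeta_t\chi_t\min(r_t^\zeta,1-r_t^\zeta)\big\},$$

where $r_t^\zeta$ is $r_t$ evaluated at $(S,O_1^\zeta,\dots,O_{t-1}^\zeta)$. The threshold lies in $[0,1]$, and

$$P(O_t^\zeta=1\mid\mathcal G_{t-1})=r_t^\zeta.$$

So $(S,O^\zeta)$ has the law of $(S(d),O)$ under $\gamma$. Draw the counterfactual path from $\gamma$, conditionally on this pair. This gives a completion whose always-observed path is $O^\zeta$.

*Two distant completions.* We have $E[Z_tO_t^\zeta]=a_t(\zeta)+\zeta_tb_t(\zeta)$, where

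$$a_t(\zeta)=E[Z_tr_t^\zeta],\qquad b_t(\zeta)=E[Z_t\chi_t\min(r_t^\zeta,1-r_t^\zeta)]\ge\rho e_t.$$

The inequality uses $r_t^\zeta=0$ on $\{S_t=0\}$. Both $a_t$ and $b_t$ depend only on $\zeta_1,\dots,\zeta_{t-1}$.

We can therefore choose $\zeta$ and $\zeta'$ recursively. Put $\zeta_t=-\zeta_t'=1$ if $a_t(\zeta)\ge a_t(\zeta')$, and $\zeta_t=-\zeta_t'=-1$ otherwise. Then, for every $t$,

$$|E[Z_tO_t^\zeta]-E[Z_tO_t^{\zeta'}]|\ge2\rho e_t.$$

The two completions have the same shares $\gamma(O_t=1)\le1$. Their mean vectors are thus at distance at least $2\rho\|e\|_T\ge2\rho\bar e$. This proves (5).

*The two-period interval.* Among treated respondents in period $t$, define $\chi$ in the same way from the unconditional median. Residual dispersion gives $E_1[Z_t\chi\mid S_t=1]\ge\rho$. With $x=x_{1t}$, retain each unit with probability $x\pm\chi\min(x,1-x)$. Both rules retain a fraction $x$, and their means differ by at least

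$$2\rho\min(x,1-x)/x\ge2\rho(1-x).$$

Both means lie between the two trimmed means. ∎

### A.7 Proof of Theorem 5

Part (b) follows from (4) and (5). Part (c) follows from (4) with $\bar N\le1$. Sufficiency in (a) follows from $\bar H\le H(\nu_0)+H(\nu_1)$.

For necessity in (a), the product law $\nu_0\otimes\nu_1$ belongs to $\Gamma$. Write $U=S(1-d)$. Under the product law, the argument for Shearer's inequality gives

$$\begin{aligned}
H(O\mid S(d))&=\sum_s\nu_d(s)\,H\big((U_t)_{t:s_t=1}\big)\\
&\ge\sum_s\nu_d(s)\sum_{t:s_t=1}H(U_t\mid U_1,\dots,U_{t-1})\\
&=\sum_tq_{dt}\,H(U_t\mid U_1,\dots,U_{t-1})\ \ge\ pH(\nu_{1-d}).
\end{aligned}$$

Hence $H^*\ge p\max_dH(\nu_d)$, and (5) applies. ∎

### A.8 Proof of Theorem 6

*Representation.* Index counterfactual paths by their last observed period $r\le L$, and substitute $\phi(r)=A_r-g(r)$ in (2). This gives (6) with an infimum over all real functions $g$. The part that depends on $g$ is

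$$J(g)=E_1\max_{r\le L}[g(r)-C_r]-E_0g(L).$$

Both $C_r$ and $2A_r-C_r$ are nondecreasing in $r$.

Adding a constant to $g$ leaves $J$ unchanged, so take $g(0)=0$. Replacing $g$ by its running maximum leaves the first term unchanged and cannot decrease $E_0g(L)$. So take $g$ nondecreasing.

Now put $\Delta(r)=\max_{j\le r}[g(j)-2A_j]$ and $\tilde g=g-\Delta$. Then $\tilde g(0)=0$ and $\tilde g(r)\le2A_r$. Also, $\tilde g$ is nondecreasing, because $\tilde g(r)=2A_r$ whenever $\Delta$ increases at $r$. Thus $\tilde g\in\Phi$.

Let $j\le L$ attain $\Delta(L)$. For $j\le r\le L$, we have $\tilde g(r)=g(r)-\Delta(L)$. For $r<j$,

$$\tilde g(r)-C_r\le2A_r-C_r\le2A_j-C_j=g(j)-C_j-\Delta(L).$$

It follows that $J(\tilde g)\le J(g)-E_1\Delta(L)+E_0\Delta(L)$. This is at most $J(g)$, since $\Delta$ is nondecreasing and $q_{1t}\ge q_{0t}$ for all $t$. Compactness of $\Phi$ gives (6).

*Treated arm.* Rescale so that $A=1$, and let $f_g=\max_{r\le L}[g(r)-C_r]\in[0,2]$. Define

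$$\Psi_{r,y}=1\{L\ge r\}(y-C_r)_+,\qquad \Psi_{T+1,y}=0.$$

This function is nonincreasing in $r$.

Fix $\theta\in(0,1]$. For $j=0,\dots,\lfloor2/\theta\rfloor$, let $r_j$ be the first $r$ with $g(r)\ge j\theta$, or $T+1$ if there is none. Then

$$\max_j\Psi_{r_j,j\theta}\le f_g\le\theta+\max_j\Psi_{r_j,j\theta}.$$

Put $Q(r)=A_r+P_1(L<r)\in[0,2]$, with $A_{T+1}=A_T$. For $r\le r'$ and $0\le y\le2$,

$$E_1(\Psi_{r,y}-\Psi_{r',y})\le2\{Q(r')-Q(r)\}.$$

Partition $\{0,\dots,T+1\}$ into at most $3\theta^{-3}$ intervals, on each of which $Q$ varies by at most $\theta^3$. Move each $r_j$ to the right end of its interval to obtain a lower bracket for $f_g$, and to the left end to obtain an upper bracket.

The difference between the two maxima lies in $[0,2]$ and has mean at most $(3/\theta)\,2\theta^3=6\theta^2$. Each bracket therefore has $L^2(P_1)$ size at most $5\theta$. There are at most $(3\theta^{-3})^{3/\theta}$ brackets, whatever the value of $T$.

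The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected supremum of the empirical process of a class with envelope $2$ by a universal multiple of

$$\int_0^2\sqrt{1+\log N_{[\,]}(\theta)}\,d\theta,$$

where $N_{[\,]}$ is the $L^2$ bracketing number. By the count above, this integral is bounded by a universal constant. Undoing the rescaling,

$$E\sup_{g\in\Phi}|(\widehat E_1-E_1)f_g|\le cA/\sqrt n.$$

*Control arm and weights.* Let $\hat\delta=\max_t|\hat q_{0t}-q_{0t}|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\hat\delta\le c/\sqrt n$. Three errors remain.

- Summation by parts bounds the error in $E_0[A_L-g(L)]$ by $3A\hat\delta$, uniformly over $\Phi$.
- The last term of (6) is the mean of a variable bounded by $A$. Its expected sampling error is at most $A/\sqrt n$.
- Replacing $q_{0t}$ by $\max\{\hat q_{0t},p_0\}$ changes each $C_r$, and the last term, by at most $B\hat\delta/p_0^2$.

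Two minima over $\Phi$ differ by at most the uniform distance between their objectives. Adding the bounds proves the theorem. ∎
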